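# Sharp Log-Determinant Regret for Optimistic Online Portfolio Selection Without Bounded Gradients

Claude

*Autonomous unpublished manuscript*

***Abstract*—Optimistic strategies for online portfolio selection use a prediction of the next gradient. For the running-average prediction, Shi and Palomar bound the regret on $N$ assets by $O(N\log(Q+\log T))$, where $Q$ is the variance of the gradients and the hidden constant is proportional to a gradient bound. We remove the gradient bound, the horizon, and the factor $N$. For arbitrary predictions, our strategy has regret at most $(1+\epsilon)\log\det(\mathbf I+\boldsymbol\Sigma)+O(\epsilon^{-3})$, where $\boldsymbol\Sigma$ is the sum of the outer products of the prediction errors. The bound holds on every time interval, at an additive cost logarithmic in its starting time, and for exp-concave losses on any compact convex set. We prove that the leading coefficient $1$ is optimal. For bounded errors the same strategy attains the coefficient $1/2$, which is also optimal. For portfolios we give a randomized implementation with polynomially many operations per round.**

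***Index Terms*—Universal portfolio, optimistic online learning, strongly adaptive regret, effective dimension.**

## I. Introduction

Online portfolio selection asks an investor to compete with the best constant rebalanced portfolio without a statistical model of the market. Cover's universal portfolio [1] has regret $O(N\log T)$ on $N$ assets over $T$ periods, and the minimax leading term is $\frac{N-1}{2}\log T$ [2]. The Online Newton Step [3] is much faster, but its regret bound is proportional to a bound $G$ on the gradients. Efficient methods without this factor are now available [4], [5].

A second line of work seeks smaller regret on stable markets. Hazan and Kale [6] replaced $T$ by the variation of the price relatives, assuming that these stay away from zero. Chiang et al. [7] obtained a bound logarithmic in the gradient variation, and Rakhlin and Sridharan [8] developed learning with general predictions. Recent extensions include [9], [10]. Shi and Palomar [11] analyzed Optimistic Follow-the-Regularized-Leader with the average past gradient as the prediction. Their main result, [11, Theorem 2], is

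$$R_{[T]}=O\big(N\log(Q_{[T]}+\log T)\big),\tag{1}$$

where $Q_{[T]}$ is the variance of the observed gradients. Their strongly adaptive version multiplies the corresponding bound on an interval $I$ by $\log|I|$ and adds $O(\sqrt{|I|\log T})$.

These logarithmic variation bounds have two limitations. They assume bounded gradients, and the constant in (1) is proportional to $G$. They also charge for all $N$ directions, even when the prediction errors lie in a few. Previous work treats the two limitations separately. Without a gradient bound, Tsai et al. [12] and Putta and Agrawal [13] give data-dependent guarantees for log-barrier methods, which grow like $\sqrt T$ in the worst case. With a gradient bound, kernelized Newton methods replace $N$ by an effective dimension [14]. On intervals, $O(N\log(NT))$ regret is known without a gradient bound [15], [16], and square-root gradient-variation bounds are known for smooth Lipschitz losses [17].

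We remove both limitations with a method called Optimistic Tilted Weights (OTW). To our knowledge, its guarantee is the first dimension-free log-determinant bound for constrained exp-concave learning that needs no Lipschitz constant, even when all predictions are zero.

Several ingredients are borrowed. The comparison with a Gaussian distribution follows Kakade and Ng [18] and van der Hoeven et al. [19]. The closest technique is that of Zhang et al. [20], who assume bounded gradients and project exponential weights onto a set of Gaussian mixtures. Our affine payoffs are those of Soft-Bayes [21], our modification of gradients by normal vectors is in the spirit of [22], and our aggregation over starting times follows [15]. The new elements are a matrix tilt that controls all constraint violations at once, and an update whose cost is only logarithmic in a large prediction error.

Our contributions are the following.

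- We prove a log-determinant regret bound on every interval, for arbitrary predictions and without bounded gradients (Theorem 2).
- For the predictor of [11], we replace (1) by $(1+\epsilon)\log\det(\mathbf I+\mathbf C)+O(\log N+\epsilon^{-3})$, where $\operatorname{tr}\mathbf C=Q_{[T]}$ (Corollary 1).
- We show that the optimal coefficient in a dimension-free bound is $1$, and that it is $1/2$ for bounded errors (Theorems 2 and 3).
- We implement the portfolio strategy with polynomially many operations per round (Proposition 1).

Section II fixes the setting. Section III presents the method and its regret, and Section IV its implementation. Section V gives consequences for factor models and other variation measures. Section VI states the lower bounds, and Section VII concludes.

## II. Preliminaries

This section introduces the losses, the regret, and the measure of prediction error. We write $\|\mathbf x\|_{\mathbf S}^2=\mathbf x^\top\mathbf S\mathbf x$ and $[y]_+=\max\{y,0\}$. Unmarked norms are Euclidean or spectral.

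### A. Exp-Concave Losses and Portfolios

Let $\mathcal W\subset\mathbb R^N$ be compact and convex. Fix $\mathbf b_0\in\mathcal W$ and $B$ with $\|\mathbf u-\mathbf b_0\|\le B$ on $\mathcal W$. In round $t$ the learner plays $\mathbf b_t\in\mathcal W$ and observes $\mathbf g_t=\nabla f_t(\mathbf b_t)$. The loss $f_t$ is continuously differentiable and $e^{-f_t}$ is concave, so

$$e^{f_t(\mathbf b_t)-f_t(\mathbf u)}\le 1+\langle\mathbf g_t,\mathbf b_t-\mathbf u\rangle\qquad(\mathbf u\in\mathcal W).\tag{2}$$

Other exp-concavity parameters are handled by rescaling the losses.

In the *portfolio setting*, $\mathcal W$ is the simplex, $N\ge2$, $\mathbf b_0=\mathbf 1/N$, and $B=1$. The loss is $f_t(\mathbf b)=-\log(1+\mathbf r_t^\top\mathbf b)$, with arbitrary returns $r_{t,i}>-1$. Here we take the gradient along the simplex:

$$\mathbf g_t=-\frac{\mathbf J\mathbf r_t}{1+\mathbf r_t^\top\mathbf b_t},\qquad \mathbf J=\mathbf I-\frac{\mathbf 1\mathbf 1^\top}{N}.$$

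Applying $\mathbf J$ preserves (2) and can only decrease the gradient variance used in [11].

### B. Interval Regret and Prediction Errors

Following [15], [23], the regret on $I=[q,s]$ is

$$R_I=\sum_{t\in I}f_t(\mathbf b_t)-\min_{\mathbf u\in\mathcal W}\sum_{t\in I}f_t(\mathbf u).$$

Before round $t$, the learner receives a prediction $\mathbf m_t^{(q)}$ of $\mathbf g_t$ for each starting time $q\le t$. These predictions are arbitrary and may coincide. For $\beta>0$ define

$$\mathbf e_t^{(q)}=\mathbf g_t-\mathbf m_t^{(q)},\qquad \boldsymbol\Sigma_I=\sum_{t\in I}\mathbf e_t^{(q)}\mathbf e_t^{(q)\top},\qquad L_I=\log\det(\mathbf I+\boldsymbol\Sigma_I/\beta).$$

With $\bar{\mathbf g}_I$ the mean gradient on $I$, let

$$\mathbf C_I=\sum_{t\in I}(\mathbf g_t-\bar{\mathbf g}_I)(\mathbf g_t-\bar{\mathbf g}_I)^\top,\qquad Q_I=\operatorname{tr}\mathbf C_I .$$

## III. Proposed Method

We first solve a game with affine payoffs. We then reduce interval regret to this game.

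### A. Optimistic Tilted Weights

In round $t$ of the *affine game*, the learner receives a vector $\hat{\mathbf x}_t$ and a matrix $\mathbf S_t\succ0$, where $\mathbf S_1\succeq\mathbf S_2\succeq\cdots$. It plays $\mathbf p_t\in\mathcal W$. It then observes an affine function $w_t$ with gradient $\mathbf x_t$ such that $w_t\ge1$ on $\mathcal W$. The gradient may be arbitrarily large.

OTW maintains a distribution $P_t$ on all of $\mathbb R^N$. This avoids a volume cost proportional to $N$, but puts mass where $w_t$ may be very negative. Two devices control that mass.

*a) Tilting:* For $\mathbf M\succeq0$ let

$$d_{\mathbf M}(\mathbf v)=\min_{\mathbf u\in\mathcal W}\|\mathbf v-\mathbf u\|_{\mathbf M}^2,\qquad \Gamma_t(\mathbf M)=-\log\mathbb E_{P_t}e^{-d_{\mathbf M}}-2\operatorname{tr}(\mathbf M\mathbf S_t).$$

The function $d_{\mathbf M}$ is convex. Write $P_t^{\mathbf M}$ for the distribution proportional to $e^{-d_{\mathbf M}}P_t$.

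*b) Extended logarithm:* For $\sigma\ge0$ put $\kappa=\max\{1,\sigma\}$ and $c=\sigma^2/\kappa$. Define the concave function

$$\phi_\sigma(y)=\begin{cases}\log(y+c),&y+c\ge\kappa,\\ \log\kappa+(y+c)/\kappa-1,&y+c<\kappa.\end{cases}$$

**Algorithm 1** Optimistic Tilted Weights

Start from $P_1=\mathcal N(\mathbf b_0,\mathbf S_1)$. In round $t$:

1. Choose $\mathbf M_t$ maximizing $\Gamma_t$ over $\mathbf M\succeq0$. Let $\bar P_t=P_t^{\mathbf M_t}$ and let $\boldsymbol\mu_t$ be its mean.
2. Play the solution $\mathbf p_t$ of
$$\max_{\mathbf p\in\mathcal W}\ \langle\hat{\mathbf x}_t,\mathbf p\rangle-\tfrac1{16}\|\mathbf p-\boldsymbol\mu_t\|^2_{\mathbf S_t^{-1}}\quad\text{subject to}\quad\tfrac1{16}\|\mathbf p-\boldsymbol\mu_t\|^2_{\mathbf S_t^{-1}}\le4.\tag{3}$$
With $\nu_t\ge0$ a Lagrange multiplier of the quadratic constraint, set $\mathbf z_t=\frac{1+\nu_t}{8}\mathbf S_t^{-1}(\mathbf p_t-\boldsymbol\mu_t)$.
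3. Observe $w_t$ and set
$$\tilde{\mathbf x}_t=\mathbf z_t+\mathbf x_t-\hat{\mathbf x}_t,\quad \sigma_t=\|\tilde{\mathbf x}_t\|_{\mathbf S_t},\quad \tilde w_t(\mathbf v)=w_t(\mathbf p_t)+\langle\tilde{\mathbf x}_t,\mathbf v-\mathbf p_t\rangle.$$
4. Let $P_{t+1}\propto e^{\phi_{\sigma_t}(\tilde w_t)}\bar P_t$.

Each log-density is a Gaussian log-density plus a concave function of at most quadratic growth. Hence all normalizers, moments, and divergences below are finite.

To allow inexact computation of $\mathbf M_t$ and $\boldsymbol\mu_t$, call round $t$ *$\delta$-admissible*, for $\delta\in[0,1]$, if

$$\Gamma_t(\mathbf M_t)\ge-\delta,\qquad \mathbb E_{\bar P_t}d_{\boldsymbol\theta\boldsymbol\theta^\top}\le4\|\boldsymbol\theta\|^2_{\mathbf S_t}\ \ \text{for all }\boldsymbol\theta,\qquad \|\boldsymbol\mu_t-\mathbb E_{\bar P_t}\mathbf v\|_{\mathbf S_t^{-1}}\le\delta.\tag{4}$$

**Lemma 1:** A maximizer of $\Gamma_t$ exists, and exact execution of Step 1 is $0$-admissible. In every admissible round, (3) has a unique solution and a Lagrange multiplier.

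**Theorem 1:** If each round $t$ is $\delta_t$-admissible, then for all $T$ and $\mathbf u\in\mathcal W$,

$$\sum_{t=1}^T\log\frac{w_t(\mathbf u)}{w_t(\mathbf p_t)}\le\frac12\|\mathbf u-\mathbf b_0\|^2_{\mathbf S_1^{-1}}+\frac12\log\frac{\det\mathbf S_1}{\det\mathbf S_T}+\sum_{t=1}^T\Big[\frac12\log\big(1+264\|\mathbf x_t-\hat{\mathbf x}_t\|^2_{\mathbf S_t}\big)+2\delta_t\Big].$$

The proofs are in Appendices A–C.

### B. Strongly Adaptive OTW With a Log-Determinant Bound

**Algorithm 2** Strongly Adaptive OTW

The parameters are $\epsilon\in(0,1/2]$ and $\beta>0$. Put $\lambda=(1-\epsilon)/\epsilon$ and $\gamma_t=(t+1)^{-2}$. In round $t$:

1. Start a new instance of Algorithm 1, indexed by $t$, with weight $W_t^{(t)}=\frac1{t(t+1)}$.
2. Give each instance $q\le t$ the inputs
$$\hat{\mathbf x}_t=-\lambda\mathbf m_t^{(q)},\qquad \mathbf S_t=\frac{\epsilon^3}{264}\big(\beta\mathbf I+\boldsymbol\Sigma_{[q,t-1]}\big)^{-1},$$
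where the empty sum is zero. Obtain its play $\mathbf p_t^{(q)}$.
3. Let $\bar{\mathbf p}_t$ be the average of these plays with weights proportional to $W_t^{(q)}$. Play $\mathbf b_t=(1-\gamma_t)\bar{\mathbf p}_t+\gamma_t\mathbf b_0$.
4. Give every instance the payoff
$$w_t(\mathbf v)=\epsilon^{-1}\big(1+(1-\epsilon)\langle\mathbf g_t,\mathbf b_t-\mathbf v\rangle\big),$$
and set $W_{t+1}^{(q)}=\epsilon\, w_t(\mathbf p_t^{(q)})\,W_t^{(q)}$.

By (2), $w_t\ge1$ on $\mathcal W$, so each instance plays a valid affine game with $\mathbf x_t=-\lambda\mathbf g_t$. Our main result follows.

**Theorem 2:** Let $c_q=132\beta B^2\epsilon^{-3}+\log(2q(q+1))$. For all losses and predictions as in Section II, and every interval $I=[q,s]$, Algorithm 2 satisfies

$$\boxed{(1-\epsilon)R_I\le\log\det(\mathbf I+\boldsymbol\Sigma_I/\beta)+c_q.}\tag{5}$$

Moreover, with $k=\operatorname{rank}\boldsymbol\Sigma_I$ and $G_I=\max_{t\in I}\|\mathbf e_t^{(q)}\|$,

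$$(1-\epsilon)R_I\le\big(\tfrac12+\epsilon\big)L_I+k\big(\tfrac12+\log(1+G_I^2/\beta)\big)+c_q.\tag{6}$$

The middle term of (6) can be omitted if $G_I^2\le\beta$.

*Proof:* We first bound the cost of aggregation. Let $Z_t=\sum_{j\le t}W_t^{(j)}+\frac1{t+1}$, so that $Z_1=1$. Since $w_t$ is affine and positive on $\mathcal W$,

$$1=\epsilon w_t(\mathbf b_t)\ge(1-\gamma_t)\,\epsilon w_t(\bar{\mathbf p}_t).$$

Consequently,

$$Z_{t+1}=\epsilon w_t(\bar{\mathbf p}_t)\sum_{j\le t}W_t^{(j)}+\frac1{t+1}\le\frac{Z_t}{1-\gamma_t}.$$

As $\prod_{t\ge1}(1-\gamma_t)=1/2$, we obtain $W_{s+1}^{(q)}\le2$. Equivalently,

$$\sum_{t\in I}\log\big(\epsilon w_t(\mathbf p_t^{(q)})\big)\le\log(2q(q+1)).\tag{7}$$

Concavity gives $(1-\epsilon)\log(1+y)\le\log(1+(1-\epsilon)y)$ for $y>-1$. Together with (2), this yields

$$(1-\epsilon)\big(f_t(\mathbf b_t)-f_t(\mathbf u)\big)\le\log(\epsilon w_t(\mathbf u)).\tag{8}$$

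Drop the superscript $q$ and put $a_t=\mathbf e_t^\top(\beta\mathbf I+\boldsymbol\Sigma_{[q,t-1]})^{-1}\mathbf e_t$. The matrix determinant lemma gives $\sum_{t\in I}\log(1+a_t)=L_I$. Since $\lambda\le1/\epsilon$, we also have $264\|\mathbf x_t-\hat{\mathbf x}_t\|_{\mathbf S_t}^2\le\epsilon a_t$. Apply Theorem 1 to instance $q$ and combine it with (7) and (8):

$$(1-\epsilon)R_I\le\frac12L_I+\frac12\sum_{t\in I}\log(1+\epsilon a_t)+c_q.\tag{9}$$

The sum is at most $L_I$, which proves (5).

For (6), rounds with $a_t\le1$ satisfy $\log(1+\epsilon a_t)\le\epsilon a_t\le2\epsilon\log(1+a_t)$. They contribute at most $\epsilon L_I$ to (9). The remaining set $\mathcal J=\{t\in I:a_t>1\}$ is empty if $G_I^2\le\beta$.

If $\mathcal J$ is nonempty, we use the counting argument of [24, Exercise 19.3]. Let $\Theta=\sum_{t\in\mathcal J}\log(1+a_t)$, so that $|\mathcal J|\le\Theta/\log2$. Deleting the rounds outside $\mathcal J$ can only increase each remaining $a_t$. Hence

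$$\Theta\le\log\det\Big(\mathbf I+\frac1\beta\sum_{t\in\mathcal J}\mathbf e_t\mathbf e_t^\top\Big)\le k\log\Big(1+\frac{|\mathcal J|G_I^2}{k\beta}\Big)\le k\log\Big(1+\frac{G_I^2}{\beta}\Big)+k\log\Big(1+\frac{\Theta}{k\log2}\Big).$$

Using $\log(1+y/\log2)\le(1+y)/2$ for $y\ge0$ gives $\Theta/2\le k(\frac12+\log(1+G_I^2/\beta))$. The rounds in $\mathcal J$ contribute at most $\Theta/2$ to (9), which proves (6). □

We now specialize to the predictor of [11].

**Corollary 1:** In the portfolio setting, take $\beta=2$ and $\mathbf m_q^{(q)}=\mathbf 0$. For $t>q$, let $\mathbf m_t^{(q)}$ be the average of $\mathbf g_q,\dots,\mathbf g_{t-1}$. Then, for every market and every $I=[q,s]$,

$$(1-\epsilon)R_I\le\log\det(\mathbf I+\mathbf C_I)+2\log N+6\log(q+1)+265\epsilon^{-3}.\tag{10}$$

The first term is at most $(N-1)\log(1+Q_I/(N-1))$. If $\|\mathbf g_t\|\le G$ on $I$, then also

$$(1-\epsilon)R_I\le\big(\tfrac12+\epsilon\big)(N-1)\log\Big(1+\frac{Q_I}{N-1}\Big)+O\big(N\log(2+G)+\log q+\epsilon^{-3}\big),\tag{11}$$

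with an absolute implied constant.

*Proof:* Put $\mathbf y=\mathbf 1+\mathbf r_t$, which has positive entries. Then $\mathbf J\mathbf r_t=\mathbf J\mathbf y$ and $\mathbf y^\top\mathbf b_t\ge\gamma_t\|\mathbf y\|_1/N$. Therefore

$$\|\mathbf g_t\|\le N(t+1)^2.\tag{12}$$

The usual one-step update of a sample covariance gives $\mathbf C_I=\sum_{t=q+1}^s\frac{t-q}{t-q+1}\mathbf e_t\mathbf e_t^\top$. Thus $\boldsymbol\Sigma_I\preceq\mathbf g_q\mathbf g_q^\top+2\mathbf C_I$, and

$$L_I\le\log\det(\mathbf I+\mathbf C_I)+\log(1+\|\mathbf g_q\|^2/2).$$

Now (5) and (12) give (10). The bound by $Q_I$ follows from $\operatorname{rank}\mathbf C_I\le N-1$ and concavity of the logarithm. Finally, (6) with $G_I\le2G$ gives (11). □

For $I=[1,T]$, (10) removes the horizon and the gradient bound from (1). If a gradient bound does hold, it enters (11) only through an additive logarithm, and the algorithm need not know it. On general intervals, the term $\sqrt{|I|\log T}$ of [11] becomes $O(\log(q+1))$, and the factor $\log|I|$ disappears.

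## IV. Efficient Algorithm

Step 1 of Algorithm 1 involves integrals over $\mathbb R^N$. The distributions are strongly log-concave and $\Gamma_t$ is concave, so sampling suffices to meet (4).

We work in the real-number model. Its operations are arithmetic, elementary functions, Gaussian draws, eigendecompositions, and the solution, with multipliers, of convex quadratically constrained quadratic programs with $N$ variables and $O(N)$ constraints. We do not analyze bit complexity.

**Proposition 1:** In the portfolio setting, suppose that $\|\mathbf m_t^{(q)}\|\le N(t+1)^2$, and let $\eta\in(0,1)$. Algorithm 2 has a randomized implementation using a number of operations in round $t$ that is polynomial in $N,t,\epsilon^{-1},\beta,\beta^{-1},\eta^{-1}$. With probability at least $1-\eta$, Theorem 2 holds simultaneously on all intervals with $c_q+2$ in place of $c_q$.

The proof is in Appendix D. By (12), the hypothesis holds for the zero, last-gradient, and running-average predictors.

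## V. Connection With Factor Models and Variation Measures

### A. Connection With Factor Models

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbf C_I$. For every $1\le k\le N$,

$$\log\det(\mathbf I+\mathbf C_I)\le k\log(1+Q_I/k)+\sum_{i>k}\lambda_i.$$

Thus (10) pays a logarithm for each of $k$ principal directions, plus the residual variance.

In particular, suppose that the returns on $I$ lie in an unknown subspace of dimension $k$. By (12), $Q_I\le N^2(s+1)^5$, so

$$R_I=O(k\log(Ns)).$$

This needs no restriction on the size of price moves. It replaces the leading factor $N$ in the interval bound of [16, Section 3] by the local number of factors. Adaptation to unknown low rank was studied for linear losses in [25].

### B. Connection With Other Variation Measures

As in [11], $\mathbf C_I$ depends on the portfolios played. The method also gives bounds that depend on the market alone.

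*a) Return errors:* Suppose that $1+r_{t,i}\ge\rho$ for a known $\rho>0$, and that $\hat{\mathbf r}_t$ predicts $\mathbf r_t$. Put

$$\mathbf A_t=\mathbf I+\rho^{-2}\sum_{j\le t}(\mathbf r_j-\hat{\mathbf r}_j)(\mathbf r_j-\hat{\mathbf r}_j)^\top.$$

Run Algorithm 1 with $w_t(\mathbf v)=(1+\mathbf r_t^\top\mathbf v)/\rho$, $\hat{\mathbf x}_t=\hat{\mathbf r}_t/\rho$, and $\mathbf S_t=\mathbf A_{t-1}^{-1}/264$. Theorem 1 gives $R_{[T]}\le\log\det\mathbf A_T+132$, a dimension-free counterpart of [6].

*b) Gradient variation:* Give all instances in Algorithm 2 the same prediction. Since (3) is strongly concave, $\mathbf b_t$ is continuous in this prediction. Brouwer's theorem therefore provides a prediction with $\mathbf m_t=\nabla f_{t-1}(\mathbf b_t)$, where $f_0=0$. With $V_I=\sum_{t\in I}\sup_{\mathcal W}\|\nabla f_t-\nabla f_{t-1}\|^2$, (5) gives

$$(1-\epsilon)R_I\le N\log\big(1+V_I/(N\beta)\big)+c_q.$$

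This is the exp-concave rate of [7], [10], now on every interval and without Lipschitz or smoothness constants. Proposition 1 does not cover computing this fixed point.

## VI. Lower Bounds

We now show that both leading coefficients in Theorem 2 are optimal, already for portfolios with zero predictions.

**Theorem 3:** Let $k,n\ge1$ be integers, and put $L=\log\det(\mathbf I+\beta^{-1}\sum_t\mathbf g_t\mathbf g_t^\top)$. For every possibly randomized portfolio strategy, the following hold.

1. If $N\ge k+1$, there is a return sequence with gradients bounded by $1$ on the simplex such that
$$L\le k\log(1+n^2/\beta),\qquad \mathbb E R_{[T]}\ge k\log\frac{n}{24k^2}.$$
2. If $N\ge k+n$, there is a return sequence such that
$$L\le k\log(1+2n^2/\beta),\qquad \mathbb E R_{[T]}\ge k\log\frac{n^2}{96k^3}.$$

The proof is in Appendix E. Letting $n\to\infty$ in part 1 rules out any coefficient below $1/2$ in (6).

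Part 2 rules out every guarantee $R_{[T]}\le aL+A(1+\log N)$ with constants $a<1$ and $A$. Indeed, take $N=k+n$, fix $k$ with $2k(1-a)>A$, and let $n\to\infty$. Since $\mathbf C_{[T]}\preceq\sum_t\mathbf g_t\mathbf g_t^\top$, the coefficient in (10) is optimal as well.

The factor of two has a simple cause. A large price jump forces one logarithmic loss by revealing a relevant asset. Learning the right weight for that asset forces a second, while the determinant grows only by a constant factor.

## VII. Conclusion and Future Directions

The regret of optimistic portfolio selection is controlled by the log-determinant of the prediction errors, on every interval and without bounded gradients. The optimal dimension-free coefficient is $1$, and bounded errors reduce it to $1/2$.

Our results are theoretical. The additive constants are large, and the implementation is much slower than that of [11]. It would be useful to obtain (5) at the cost of a Newton step. For fixed $N$ and unbounded gradients, our results place the best coefficient between $1/2$ and $1$ but do not determine it.

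## Appendix

### A. Proof of Theorem 1

Fix $\mathbf u\in\mathcal W$ and a round $t$. Let $\Pi$ be any nondegenerate Gaussian with mean $\mathbf u$ and covariance at most $\mathbf S_t$. We show that

$$\log\frac{w_t(\mathbf u)}{w_t(\mathbf p_t)}\le \mathrm{KL}(\Pi\|P_t)-\mathrm{KL}(\Pi\|P_{t+1})+\frac12\log(1+264\alpha^2)+2\delta_t,\tag{13}$$

where $\alpha=\|\mathbf x_t-\hat{\mathbf x}_t\|_{\mathbf S_t}$. We omit the subscript $t$.

*Tilting.* Since $d_{\mathbf M}(\mathbf v)\le\|\mathbf v-\mathbf u\|^2_{\mathbf M}$, we have $\mathbb E_\Pi d_{\mathbf M}\le\operatorname{tr}(\mathbf M\mathbf S)$. Hence

$$\mathrm{KL}(\Pi\|P)-\mathrm{KL}(\Pi\|\bar P)=-\mathbb E_\Pi d_{\mathbf M}-\log\mathbb E_Pe^{-d_{\mathbf M}}\ge\Gamma(\mathbf M)\ge-\delta.\tag{14}$$

*The comparator.* Optimality in (3) gives $\langle\hat{\mathbf x}-\mathbf z,\mathbf v-\mathbf p\rangle\le0$ for $\mathbf v\in\mathcal W$. Thus

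$$\tilde w(\mathbf v)=w(\mathbf v)+\langle\mathbf z-\hat{\mathbf x},\mathbf v-\mathbf p\rangle\ge w(\mathbf v)\ge1\qquad(\mathbf v\in\mathcal W).\tag{15}$$

Under $\Pi$, the variable $\tilde w$ has mean $\tilde w(\mathbf u)$ and variance at most $\sigma^2$. Lemma 2(a) in Appendix C gives

$$\mathbb E_\Pi\phi_\sigma(\tilde w)\ge\log w(\mathbf u).\tag{16}$$

*The normalizer.* By (15), $[1-\tilde w(\mathbf v)]_+\le|\langle\tilde{\mathbf x},\mathbf v-\mathbf u'\rangle|$ for all $\mathbf v\in\mathbb R^N$ and $\mathbf u'\in\mathcal W$. So $[1-\tilde w]_+^2\le d_{\tilde{\mathbf x}\tilde{\mathbf x}^\top}$, whose mean under $\bar P$ is at most $4\sigma^2$. Lemma 2(b) and (4) now give

$$\mathbb E_{\bar P}e^{\phi_\sigma(\tilde w)}\le\tilde w(\boldsymbol\mu)+\delta\sigma+3c\le w(\mathbf p)-\langle\tilde{\mathbf x},\mathbf p-\boldsymbol\mu\rangle+4c+\delta.\tag{17}$$

The last step uses $\delta\sigma\le\delta+c$, which holds because $c=\min\{\sigma^2,\sigma\}$ and $\delta\le1$.

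Consider the convex Huber function

$$\omega(\mathbf y)=\begin{cases}4\|\mathbf y\|_{\mathbf S}^2,&\|\mathbf y\|_{\mathbf S}\le1,\\8\|\mathbf y\|_{\mathbf S}-4,&\text{otherwise},\end{cases}\qquad\nabla\omega(\mathbf y)=\frac{8\mathbf S\mathbf y}{\max\{1,\|\mathbf y\|_{\mathbf S}\}}.$$

It satisfies $4c\le\omega(\tilde{\mathbf x})$. Complementary slackness in (3) gives $\max\{1,\|\mathbf z\|_{\mathbf S}\}=1+\nu$, so $\mathbf p-\boldsymbol\mu=\nabla\omega(\mathbf z)$.

In the coordinates $\mathbf S^{1/2}\mathbf y$, the gradient of $\omega$ is eight times the projection onto the unit ball. It is therefore $8$-Lipschitz and has norm at most $8$. Since $\|\tilde{\mathbf x}-\mathbf z\|_{\mathbf S}=\alpha$,

$$\omega(\tilde{\mathbf x})\le\omega(\mathbf z)+\langle\nabla\omega(\mathbf z),\tilde{\mathbf x}-\mathbf z\rangle+h,\qquad h=\min\{4\alpha^2,16\alpha\}.$$

Convexity and $\omega(\mathbf 0)=0$ give $\omega(\mathbf z)\le\langle\nabla\omega(\mathbf z),\mathbf z\rangle$. Hence $4c\le\langle\tilde{\mathbf x},\mathbf p-\boldsymbol\mu\rangle+h$.

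Insert this in (17). Using $w(\mathbf p)\ge1$ and $(1+h)^2\le1+8\alpha^2+256\alpha^2$, we obtain

$$\mathbb E_{\bar P}e^{\phi_\sigma(\tilde w)}\le w(\mathbf p)+h+\delta\le w(\mathbf p)\,e^\delta\sqrt{1+264\alpha^2}.\tag{18}$$

*Summation.* The update in Step 4 gives

$$\mathrm{KL}(\Pi\|\bar P)-\mathrm{KL}(\Pi\|P_{t+1})=\mathbb E_\Pi\phi_\sigma(\tilde w)-\log\mathbb E_{\bar P}e^{\phi_\sigma(\tilde w)}.$$

Thus (14), (16), and (18) prove (13). Take $\Pi=\mathcal N(\mathbf u,\mathbf S_T)$ and sum over $t\le T$. The final divergence is nonnegative, and

$$2\,\mathrm{KL}(\Pi\|P_1)=\|\mathbf u-\mathbf b_0\|^2_{\mathbf S_1^{-1}}+\log\frac{\det\mathbf S_1}{\det\mathbf S_T}+\operatorname{tr}(\mathbf S_1^{-1}\mathbf S_T)-N.$$

The trace is at most $N$, which completes the proof. □

### B. Proof of Lemma 1

The function $\Gamma$ is continuous by dominated convergence, and $\Gamma(\mathbf 0)=0$. For $\Pi_0=\mathcal N(\mathbf b_0,\mathbf S)$, Jensen's inequality gives $-\log\mathbb E_Pe^{-d_{\mathbf M}}\le\mathbb E_{\Pi_0}d_{\mathbf M}+\mathrm{KL}(\Pi_0\|P)$. Therefore

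$$\Gamma(\mathbf M)\le\mathrm{KL}(\Pi_0\|P)-\operatorname{tr}(\mathbf M\mathbf S).\tag{19}$$

So $\{\mathbf M\succeq0:\Gamma(\mathbf M)\ge0\}$ is nonempty and compact, and a maximizer exists.

Let $\|\boldsymbol\theta\|_{\mathbf S}=1$, $Y=d_{\boldsymbol\theta\boldsymbol\theta^\top}$, and $\tau>0$. We have $d_{\mathbf M+\tau\boldsymbol\theta\boldsymbol\theta^\top}\ge d_{\mathbf M}+\tau Y$. For every $\mathbf M\succeq0$ it follows that

$$\Gamma(\mathbf M+\tau\boldsymbol\theta\boldsymbol\theta^\top)-\Gamma(\mathbf M)\ge-\log\mathbb E_{P^{\mathbf M}}e^{-\tau Y}-2\tau\ge\tau\,\mathbb E_{P^{\mathbf M}}Y-\frac{\tau^2}{2}\mathbb E_{P^{\mathbf M}}Y^2-2\tau.\tag{20}$$

At a maximizer the left side is nonpositive. Dividing by $\tau$ and letting $\tau\to0$ gives $\mathbb E_{\bar P}Y\le2$. By homogeneity, (4) holds with $\delta=0$.

Now consider any admissible round. Let $\Delta$ be the distance from $\bar{\mathbf v}=\mathbb E_{\bar P}\mathbf v$ to $\mathcal W$ in the norm $\|\cdot\|_{\mathbf S^{-1}}$. If $\Delta>0$, separation gives $\boldsymbol\theta$ with $\|\boldsymbol\theta\|_{\mathbf S}=1$ and $\langle\boldsymbol\theta,\bar{\mathbf v}-\mathbf u\rangle\ge\Delta$ on $\mathcal W$. By Jensen's inequality and (4),

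$$\Delta^2\le d_{\boldsymbol\theta\boldsymbol\theta^\top}(\bar{\mathbf v})\le4.$$

Hence $\boldsymbol\mu$ is within distance $3$ of $\mathcal W$, whereas (3) allows distance $8$. Slater's condition holds, so a multiplier exists. Compactness and strong concavity give a unique solution. □

### C. Supplementary Lemma

**Lemma 2:** With $\kappa$ and $c$ as in the definition of $\phi_\sigma$:

(a) If $y\ge1$, $\mathbb E\zeta=0$, and $\mathbb E\zeta^2\le\sigma^2$, then $\mathbb E\phi_\sigma(y+\zeta)\ge\log y$.

(b) For all real $y$, $e^{\phi_\sigma(y)}\le y+c+[1-y]_+^2/(2\kappa)$.

*Proof:* Note that $\kappa-c\le1$ and $\phi_\sigma'(y)=1/\max\{y+c,\kappa\}$.

For (a), we have $y+c\ge\kappa$, so $|\phi_\sigma'(y')-\phi_\sigma'(y)|\le|y'-y|/(\kappa(y+c))$ for all real $y'$. Integrating and taking expectations gives

$$\mathbb E\phi_\sigma(y+\zeta)\ge\log(y+c)-\frac{c}{2(y+c)}\ge\log y.$$

The last step uses $\log\frac{y+c}{y}\ge\frac{c}{y+c}$.

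For (b), put $\xi=[\kappa-c-y]_+/\kappa\le[1-y]_+/\kappa$. Then

$$e^{\phi_\sigma(y)}-(y+c)=\kappa(e^{-\xi}-1+\xi)\le\kappa\xi^2/2.\qquad\square$$

### D. Proof of Proposition 1

We use two published results.

- *Sampling [26].* Let $U$ be $m$-strongly convex with $\Lambda$-Lipschitz gradient and minimizer $\mathbf v^*$. The Langevin algorithm started from $\mathcal N(\mathbf v^*,\mathbf I/\Lambda)$ samples the density proportional to $e^{-U}$ to total variation error $\xi$, using $\operatorname{poly}(N,\Lambda/m,1/\xi)$ gradient evaluations.
- *Stochastic optimization [27].* Consider a concave function on a compact convex set of diameter $D$, with unbiased stochastic supergradients of second moment at most $H^2$. After $n$ projected ascent steps, the averaged iterate has expected optimality gap at most $DH/\sqrt n$.

Fix an instance $q$ and a round $t$, and suppose that its earlier rounds were admissible. We make round $t$ $\delta_t$-admissible, with $\delta_t=(t+1)^{-2}$, except with probability $\eta/(2t^3)$. Below, "polynomial" means bounded by a fixed polynomial in the parameters of the proposition.

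*Size of the tilt.* By (12), the quantities $\|\mathbf S_j^{\pm1}\|$, $\|\mathbf x_j-\hat{\mathbf x}_j\|$, and $\max_{\mathcal W}w_j$ are polynomial for $q\le j\le t$. Sum (13) over $q\le j<t$ with $\Pi=\mathcal N(\mathbf b_0,\mathbf S_t)$, and use $w_j(\mathbf b_0)\ge1$. This gives a computable polynomial bound $K_t$ on $\mathrm{KL}(\Pi\|P_t)$ that does not involve the sizes of earlier tilts. By (19), every maximizer of $\Gamma_t$ lies in

$$\mathcal M_t=\{\mathbf M\succeq0:\|\mathbf M\|_F\le K_t\|\mathbf S_t^{-1}\|\}.$$

We always choose $\mathbf M_t$ in this set. Projection onto it requires one eigendecomposition.

*Conditioning.* For $\mathbf M\in\mathcal M_t$, the density of $P_t^{\mathbf M}$ is proportional to $e^{-U}$, where

$$U(\mathbf v)=\tfrac12\|\mathbf v-\mathbf b_0\|^2_{\mathbf S_q^{-1}}+d_{\mathbf M}(\mathbf v)+\sum_{j=q}^{t-1}\big[d_{\mathbf M_j}(\mathbf v)-\phi_{\sigma_j}(\tilde w_j(\mathbf v))\big].$$

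This function is $m$-strongly convex with $m=\|\mathbf S_q\|^{-1}$.

Since $d_{\mathbf M}(\mathbf v)=\operatorname{dist}(\mathbf M^{1/2}\mathbf v,\mathbf M^{1/2}\mathcal W)^2$, its gradient is $2\|\mathbf M\|$-Lipschitz, vanishes at $\mathbf b_0$, and is computed by one quadratic program. The derivative $\phi'_\sigma$ is bounded by $1/\kappa$ and is $\kappa^{-2}$-Lipschitz. Hence the gradient of $\phi_{\sigma_j}(\tilde w_j)$ is bounded by $\|\mathbf S_j^{-1}\|^{1/2}$ and is $\|\mathbf S_j^{-1}\|$-Lipschitz.

It follows that the smoothness constant of $U$ and the distance $\|\mathbf v^*-\mathbf b_0\|\le\|\nabla U(\mathbf b_0)\|/m$ are polynomial. Integration by parts and strong convexity give $\mathbb E\|\mathbf v-\mathbf v^*\|^4\le N(N+2)/m^2$. Since $Y\le\|\mathbf S_t^{-1}\|\,\|\mathbf v-\mathbf b_0\|^2$ in (20), there is a polynomial $V\ge1$ with $\mathbb E_{P_t^{\mathbf M}}Y^2\le V$, uniformly over $\mathbf M\in\mathcal M_t$ and $\|\boldsymbol\theta\|_{\mathbf S_t}=1$.

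*Optimization.* First suppose that exact samples are available. Let $\mathbf u(\mathbf v)$ attain the minimum in $d_{\mathbf M}(\mathbf v)$, and put $\mathbf y=\mathbf v-\mathbf u(\mathbf v)$. Jensen's inequality and $d_{\mathbf M'}(\mathbf v)\le\|\mathbf y\|_{\mathbf M'}^2$ give

$$\Gamma_t(\mathbf M')-\Gamma_t(\mathbf M)\le\operatorname{tr}\Big((\mathbf M'-\mathbf M)\,\mathbb E_{P_t^{\mathbf M}}[\mathbf y\mathbf y^\top-2\mathbf S_t]\Big).$$

Thus $\Gamma_t$ is concave, and $\mathbf y\mathbf y^\top-2\mathbf S_t$ is an unbiased supergradient with polynomial second moment.

By [27] and Markov's inequality, polynomially many steps find $\mathbf M_t$ with optimality gap at most $\min\{\delta_t,1/V\}$, except with probability $\eta/(6t^3)$. The first condition of (4) then holds because $\max\Gamma_t\ge0$. Taking $\tau=1/V$ in (20) gives $\mathbb E_{\bar P_t}Y\le2+\frac12+1<4$, which is the second condition. By Chebyshev's inequality, an average of polynomially many samples from $\bar P_t$ satisfies the third, except with probability $\eta/(6t^3)$.

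*Approximate samples.* Gradient descent locates $\mathbf v^*$ to any inverse-polynomial accuracy, which changes the initial Gaussian in [26] by a correspondingly small total variation distance. Every sample can therefore be produced with any inverse-polynomial error in polynomially many operations. Choose this error so that all samples can be coupled to exact ones, except with probability $\eta/(6t^3)$.

There are $t$ instances in round $t$, so the probability of any failure is at most $\sum_t\eta/(2t^2)<\eta$. An instance whose step is undefined after a failure plays $\mathbf b_0$ from then on. In the absence of failures, Theorem 1 adds $2\sum_t\delta_t<2$ to (9). □

### E. Proof of Theorem 3

Write $\mathbf 1_i$ for the $i$th unit vector.

*Part 1.* We use Shtarkov's argument [28], applied to portfolios in [2]. Fix $k$ assets, labelled $1,\dots,k$. For $n^2$ rounds, restrict the returns to the $2k$ vectors $\pm\frac12\mathbf 1_i$ with $i\le k$. All gradients have norm at most $1$ and lie in a fixed $k$-dimensional subspace. This gives the bound on $L$.

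Let $\mathcal U$ be a maximal grid of spacing $6k/n$ in $[\frac1{2k},\frac1k]^k$, so that $|\mathcal U|\ge(n/(12k^2))^k$. Each grid point defines a portfolio by placing the remaining weight on one other asset.

Let $\mathbb P_{\mathbf u}$ draw the returns independently, giving $\mathbf r$ probability $(1+\mathbf r^\top\mathbf u)/(2k)$. Under this law, $\mathbb E r_i=u_i/(4k)$ and $\mathbb E r_i^2=1/(4k)$ for $i\le k$. The estimator $\hat u_i=4kn^{-2}\sum_t r_{t,i}$ therefore satisfies

$$\mathbb E\sum_{i\le k}(\hat u_i-u_i)^2\le4k^2/n^2.$$

The events $\{\sum_{i\le k}(\hat u_i-u_i)^2<9k^2/n^2\}$, for $\mathbf u\in\mathcal U$, are disjoint. Each has probability at least $1/2$ under its own law. Summing over return sequences $\mathbf r_{1:T}$ gives

$$\sum_{\mathbf r_{1:T}}\max_{\mathbf u\in\mathcal U}\mathbb P_{\mathbf u}(\mathbf r_{1:T})\ge|\mathcal U|/2.$$

The numbers $(2k)^{-T}\,\mathbb E\prod_t(1+\mathbf r_t^\top\mathbf b_t)$, with expectation over the strategy's randomness, sum to one over these sequences. Hence some sequence and some $\mathbf u\in\mathcal U$ satisfy

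$$\prod_t(1+\mathbf r_t^\top\mathbf u)\ge\frac{|\mathcal U|}{2}\,\mathbb E\prod_t(1+\mathbf r_t^\top\mathbf b_t).$$

By Jensen's inequality, the expected regret against this $\mathbf u$ is at least $\log(|\mathcal U|/2)\ge k\log(n/(24k^2))$.

*Part 2.* In each of the first $k$ rounds, at least $n$ assets have not yet been chosen. Choose one of them, $i$, with $\mathbb E b_{t,i}\le1/n$, and set $\mathbf r_t=n\mathbf 1_i$. The strategy's expected log return is at most $\log2$. Every portfolio with $u_i\ge1/(2k)$ has log return at least $\log(n/(2k))$.

Next apply part 1 to the strategy's continuation, using these $k$ assets. Its comparator has weight at least $1/(2k)$ on each of them. The total expected regret is therefore at least

$$k\log\frac{n}{4k}+k\log\frac{n}{24k^2}=k\log\frac{n^2}{96k^3}.$$

All gradients lie in a $k$-dimensional subspace, and $\sum_t\|\mathbf g_t\|^2\le kn^2+n^2\le2kn^2$. Hence $L\le k\log(1+2n^2/\beta)$. □
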